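# STATIONARY ACCUMULATION POINTS OF EXACT LINE SEARCHES ALONG PRESCRIBED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact line searches along random directions find stationary points almost surely, whereas Powell showed that cyclic coordinate directions can fail. We ask whether some sequence of directions, fixed before the problem is known, always succeeds. In every dimension $n\ge2$ we exhibit one. For any locally Lipschitz, directionally differentiable objective and any closed convex feasible set with nonempty interior, every bounded run has at least one accumulation point with no feasible descent direction. No regularization or tie-breaking rule is needed. For unconstrained smooth-minus-convex problems with a Lipschitz gradient, a bounded level set and a large enough search interval, an explicit sequence has polynomial complexity in each fixed dimension. Infinitely many directions are necessary for two-sided searches when $n\ge3$: every sequence that takes finitely many values, and whose tails span the space, fails on some coercive $C^\infty$ function.

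**Key words.** stationary points, exact line search, derandomization, feasible descent directions, incidence geometry

**AMS subject classifications.** 90C26, 90C30, 90C56

## 1. Introduction

### 1.1. Background and problem formulation

We study the problem

$$(P)\qquad \min\{h(x):x\in B\}$$

in the following setting.

**Assumption 1.**

- $n\ge2$, and $B\subseteq\mathbb R^n$ is closed and convex with nonempty interior.
- $h:\mathbb R^n\to\mathbb R$ is locally Lipschitz and directionally differentiable.

A point $x\in B$ is *stationary* if $h'(x;y-x)\ge0$ for all $y\in B$.

*Example* 1.1 (smooth minus convex). Beck and Hallak [3] take $h=f-g$, with $f$ continuously differentiable, $g$ convex and $B$ polyhedral. If $\dim B\ge2$, Assumption 1 holds in the affine hull of $B$.

A basic way to treat (P) is to pick a direction, minimize $h$ exactly along it, and repeat. In [3] the directions come from finite positive spanning sets and are picked greedily or at random. Subject to a condition on an activity tolerance, all accumulation points are then stationary, almost surely in the random case. Greenstein and Hallak [12] obtain this conclusion under Assumption 1 with random directions and a sufficient decrease test. They treat regularized exact searches over convex sets in [13].

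Directions fixed in advance behave differently. Powell [15] constructed differentiable functions of three variables on which cyclic coordinate search keeps the gradient away from zero. The iterates jump between distant points of almost equal value, and no direction is tried at a point where it would help. The known remedies restrict the objective or alter the step. They use unique minimizers along lines or generalized convexity [2, 14, 17], proximal terms [4, 14], or dense directions combined with a mesh or sufficient decrease [1, 11].

This leaves open whether the unmodified method needs adaptivity or fresh randomness at all. We prove three results.

1. Under Assumption 1, any sequence that approximates every finite list of directions gives every bounded run a stationary accumulation point (Theorem 4.1). Such sequences are explicit, and almost every uniformly random sequence is one.
2. For unconstrained $h=f-g$ with $L$-Lipschitz $\nabla f$, level set diameter at most $D$ and step bound at least $2D$, one such sequence reaches accuracy $\varepsilon\le LD/2$ within $(LD/\varepsilon)^{\alpha(n)}$ searches (Theorem 4.2).
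3. For two-sided searches and $n\ge3$, every order of finitely many directions whose tails span $\mathbb R^n$ fails on some coercive $C^\infty$ function (Theorem 5.1).

We know of no earlier result of the first kind that allows arbitrary ties in an unmodified exact search. Its conclusion concerns *some* accumulation point, and Example 4.1 shows that it cannot be extended to all of them. The exponent in the second result is very large, and we claim no practical efficiency.

The main difficulty is that the problem may be tailored to the whole sequence. Jumping to a nonstationary point of equal value imposes one condition on the direction, but choosing among tied minimizers restores one degree of freedom. A dimension count is therefore inconclusive. We break this balance by estimating how many lines can meet a thin set in large measure.

**Paper layout.** Section 2 introduces universal sequences and a geometric criterion for stationarity. Section 3 proves the main estimate. Section 4 analyzes the method, and section 5 treats finite sets of directions.

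**Notation.** $S$ is the unit sphere with uniform probability measure $\sigma$, and $\mathcal B(x,\rho)$ is an open ball. We write $|A|$ for Lebesgue measure, $\mathcal H^k$ for $k$-dimensional measure, and $\operatorname{dir}(x,y)=(y-x)/\|y-x\|$. A *word* is an element of some $S^m$. A *signed subword* is obtained by deleting some letters and changing the signs of some others.

## 2. Universal sequences and stationarity

### 2.1. Universal sequences

**Definition 2.1** (universal sequence). A sequence $\{d^k\}\subseteq S$ is *universal* if, for every word $(u_0,\dots,u_m)$ and every $\varepsilon>0$, infinitely many $k$ satisfy $\|d^{k+i}-u_i\|<\varepsilon$ for $i=0,\dots,m$.

*Example* 2.1. In the manner of Champernowne [6], enumerate all words whose letters are normalized nonzero integer vectors, and concatenate them. The result is universal.

*Example* 2.2. Independent samples from $\sigma$ form a universal sequence almost surely. It suffices to check countably many words and tolerances, and each is matched with a fixed positive probability on disjoint blocks.

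### 2.2. Apexes

**Definition 2.2** (apex). Let $\Omega\subseteq\mathbb R^n$, $M\ge2$ and $\delta\ge0$. A point $y\notin\Omega$ with $\|y\|\le M$ is an *$(M,\delta)$-apex* of $\Omega$ if, for some $v\in S$,

$$\mathcal B(y+tv,t/M)\subseteq\Omega\qquad\text{whenever }\delta<t<1/M.$$

An *apex* is a point that is an $(M,0)$-apex for some $M$, and hence for all larger $M$.

**Lemma 2.1.** *Suppose that $x\in B$ is not an apex of $\Omega=\{y\in\operatorname{int}B:h(y)<h(x)\}$. Then $x$ is stationary. If also $x\in\operatorname{int}B$ and $h$ is $C^2$ near $x$, then $\nabla^2h(x)\succeq0$.*

*Proof.* Suppose $h'(x;y-x)<0$ for some $y\in B$. As $h'(x;\cdot)$ is continuous, we may take $y\in\operatorname{int}B$. Put $v=\operatorname{dir}(x,y)$. For large $M$ and $0<t<1/M$, convexity gives $\mathcal B(x+tv,t/M)\subseteq\operatorname{int}B$. On this ball,

$$h\le h(x)+th'(x;v)+o(t)+O(t/M)<h(x).$$

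Thus $x$ is an apex, a contradiction.

In the second case $\nabla h(x)=0$. If $v^T\nabla^2h(x)v<0$, the same inequality holds uniformly for unit vectors near $v$. Taylor's formula again makes $x$ an apex. ∎

## 3. Paths between apexes

In this section $M\ge2$. The letters $C$ and $1/c$ denote positive quantities bounded by a power of $M$ whose exponent depends only on $n$. We call $\delta>0$ *small* if $\delta\le M^{-a}$ for a sufficiently large $a=a(n)$. Each smallness requirement below has the form $C\delta^\beta\le1$, with $\beta>0$ depending only on $n$. Set

$$\gamma=\frac1{5n(n+4)},\qquad N=10n^2(n+4)-1.$$

### 3.1. Preliminaries

**Lemma 3.1.** *Let $A\subseteq\mathcal B(0,C)$ be measurable, $v\in S$ and $0<\tau_0<\tau_1\le1$. If no two points of $A$ differ by $\tau v$ with $\tau_0<\tau<\tau_1$, then $|A|\le C\tau_0/\tau_1$.*

*Proof.* Divide each line parallel to $v$ into half-open intervals of length $\tau_1$. At most $C/\tau_1$ of them meet $A$, each in a set of diameter at most $\tau_0$. Apply Fubini's theorem. ∎

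We also use a classical estimate for spherical means.

**Lemma 3.2** (Strichartz [16], Littman [18]). *For $n\ge2$, the operator $(T\varphi)(x)=\int_S\varphi(x+u)\,d\sigma(u)$ is bounded from $L^{(n+1)/n}(\mathbb R^n)$ to $L^{n+1}(\mathbb R^n)$.*

For a Borel family $G$ of lines, define

$$\mu(G)=\int_S\mathcal H^{n-1}\{z\in u^\perp:z+\mathbb Ru\in G\}\,d\sigma(u),\qquad \deg_G(x)=\sigma\{u:x+\mathbb Ru\in G\}.$$

By Fubini's theorem, every Borel set $A$ satisfies

$$I(A,G):=\int_A\deg_G(x)\,dx=\int_G\mathcal H^1(\ell\cap A)\,d\mu(\ell).\tag{3.1}$$

### 3.2. Lines that meet a thin set in large measure

A bounded slab of thickness $\delta$ contains long pieces of a family of lines whose measure is of order $\delta^2$. Those lines have few directions. The next lemma shows that, for any set of comparable volume, discarding few directions gains a power of $\delta$. It is in the spirit of J. Beck's theorem on connecting lines [5] and of Drury's X-ray estimate [8]. The pruning step follows Christ's method of refinements [7].

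**Lemma 3.3.** *Let $\delta$ be small, and let $E\subseteq\mathcal B(0,M)$ be Borel with $|E|\le M\delta$. There is a closed symmetric set $Z\subseteq S$ such that*

(a) *the $\sqrt\delta$-neighborhood of $Z$ has $\sigma$-measure at most $\delta^\gamma$;*

(b) *the family $G$ of lines $\ell$ with direction outside $Z$ and $\mathcal H^1(\ell\cap E)\ge\delta^\gamma$ satisfies $\mu(G)\le\delta^{2+\gamma}$.*

*Proof.* Put $\lambda=\delta^\gamma$ and $w=\delta^{1/(2n)}$. A *slab* is the $w$-neighborhood of a hyperplane.

*Removing slabs.* While some slab meets the remainder of $E$ in measure greater than $\lambda^{n+3}\delta$, delete that slab. At most $M\lambda^{-n-3}$ slabs are deleted. Call the remainder $E_0$.

Let $Z$ consist of the directions whose inner product with the unit normal of some deleted slab has absolute value at most $\sqrt w$. Since $(n+4)\gamma<1/(4n)$, smallness gives

$$C\sqrt w\,\lambda^{-n-3}\le\lambda/2.$$

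This proves (a). A line with direction outside $Z$ meets each deleted slab in length at most $2\sqrt w$. Hence $\mathcal H^1(\ell\cap E_0)\ge\lambda/2$ for all $\ell\in G$.

*Pruning.* Suppose that (b) fails, so that $\mu(G)>\lambda\delta^2$. Put $\kappa=\lambda\mu(G)/(8M\delta)\ge c\lambda^2\delta$ and $G_0=G$, and define

$$E_{j+1}=\{x\in E_j:\deg_{G_j}(x)\ge\kappa\},\qquad G_{j+1}=\{\ell\in G_j:\mathcal H^1(\ell\cap E_{j+1})\ge\lambda/8\}.$$

Initially $I(E_0,G_0)\ge\lambda\mu(G)/2$. By (3.1), all the deletions together reduce $I$ by at most

$$\kappa|E|+\lambda\mu(G)/8\le\lambda\mu(G)/4.$$

Thus $E_*=\bigcap E_j$ and $G_*=\bigcap G_j$ are nonempty. By continuity of measure, $\deg_{G_*}\ge\kappa$ on $E_*$, and every line of $G_*$ meets $E_*$ in length at least $\lambda/8$.

For $x\in E_*$, let $Y(x)$ be the set of points of $E_*\setminus\{x\}$ joined to $x$ by a line of $G_*$. We use the elementary bound

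$$\int_A|t|^k\,dt\ge c|A|^{k+1}\qquad(A\subseteq\mathbb R,\ 0\le k<n).\tag{3.2}$$

In polar coordinates it gives $|Y(x)|\ge c\kappa\lambda^n\ge c\lambda^{n+2}\delta$. Every slab $H$ meets $E_0$ in measure at most $\lambda^{n+3}\delta$, so

$$|Y(x)\setminus H|\ge c\lambda^{n+2}\delta.\tag{3.3}$$

*Growing an affine subspace.* Let $V$ be an affine subspace of dimension $k<n$ with $m_k:=\mathcal H^k(V\cap E_*)>0$. Let $H$ be the slab about a hyperplane containing $V$. Integrate (3.3) over $V\cap E_*$ and use $|E|\le M\delta$. This yields a point $y\notin H$ for which

$$A=\{x\in V\cap E_*:y\in Y(x)\}\quad\text{satisfies}\quad\mathcal H^k(A)\ge c\lambda^{n+2}m_k.$$

The map $(x,t)\mapsto y+t(x-y)$ sends $V\times(\mathbb R\setminus\{0\})$ injectively into $V'=\operatorname{aff}(V\cup\{y\})$. Its Jacobian is $|t|^k\operatorname{dist}(y,V)\ge|t|^kw$. For each $x\in A$, the values of $t$ sent into $E_*$ have measure at least $\lambda/(16M)$. By (3.2),

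$$\mathcal H^{k+1}(V'\cap E_*)\ge cw\lambda^{2n+2}m_k.$$

Start from a point of $E_*$, for which $m_0=1$, and apply this step $n$ times. We obtain

$$M\delta\ge|E_*|\ge cw^n\lambda^{2n(n+1)}\ge c\,\delta^{9/10},$$

which is false for small $\delta$. ∎

### 3.3. The directions of long paths

Fix a set $\Omega\subseteq\mathbb R^n$ and $r\in(0,\infty]$. When $r=\infty$, the interval $[0,r]$ means $[0,\infty)$.

**Definition 3.1** (links). An *$(M,\delta)$-link* is an ordered pair $(x,y)$ of $(M,\delta)$-apexes of $\Omega$ such that

- $\|y-x\|\ge1/M$;
- the segment $x+[0,r]\operatorname{dir}(x,y)$ misses $\Omega$;
- either $\|y-x\|\le(1-1/M)r$ (a *short* link) or $\|y-x\|=r$ (a *full* link).

The open set $W(M,\delta)\subseteq S^N$ consists of the words $(u_1,\dots,u_N)$ for which there are $(M,\delta)$-links $(x_i,y_i)$ with

$$\|u_i-\operatorname{dir}(x_i,y_i)\|<\delta\quad(i\le N),\qquad\|y_i-x_{i+1}\|\le\delta\quad(i<N).$$

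The next theorem says that few words can be followed from apex to apex. A classical relative is the theorem of Ewald, Larman and Rogers [10] that the segments on a convex surface have a null set of directions. Here $\Omega$ is arbitrary.

**Theorem 3.1.** *There is $a=a(n)\ge1$ such that, for all $\Omega$, $r$, $M\ge2$ and $0<\delta\le M^{-a}$,*

$$\sigma^N(W(M,\delta))\le\delta^{1/a}.$$

*Proof.* Put $\rho=1/(2M)$ and choose a $\rho$-net $\{v_j\}$ of $S$ with at most $C$ elements. The set of $(M,\delta)$-apexes is a union of sets $K_j$ such that

$$\mathcal B(y+tv_j,t\rho)\subseteq\Omega\qquad(y\in K_j,\ \delta<t<\rho).\tag{3.4}$$

Let $E$ be the open $2\delta$-neighborhood of $\bigcup K_j$. Say that $(x',y')$ is *near* a link $(x,y)$ if $\|x'-x\|<2\delta$ and $\|y'-y\|<2\delta$.

*Step 1: $|E|\le C\delta$.* Suppose that two points in the $2\delta$-neighborhood of $K_j$ differ by $\tau v_j$, where $4\delta/\rho<\tau<\rho$. Then some $y,\tilde y\in K_j$ satisfy $\|\tilde y-y-\tau v_j\|<4\delta<\tau\rho$. By (3.4), $\tilde y\in\Omega$, which is impossible. Apply Lemma 3.1 and sum over $j$.

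*Step 2: few directions leave a given point.* Fix $x'\in E$. We claim that

$$\sigma\{\operatorname{dir}(x',y'):(x',y')\text{ is near a short link}\}\le C\delta.\tag{3.5}$$

It suffices to treat links ending in one $K_j$. Let $Y$ be the open set of corresponding points $y'$, and put

$$A=\{x'+s(y'-x'):y'\in Y,\ 1<s<1+1/M\}.$$

Suppose that two points $p_i=x'+s_i(y_i'-x')$ of $A$ satisfy $p_2=p_1+\tau v_j$, where $16\delta/\rho<\tau<\rho$. Let $(x_i,y_i)$ be the corresponding links, and put $s=s_2/s_1$ and $t=\tau/s_1$. Then

$$x'+s(y_2'-x')=y_1'+tv_j.$$

Consequently $p=x_2+s(y_2-x_2)$ lies within $8\delta<t\rho$ of $y_1+tv_j$, and (3.4) gives $p\in\Omega$. But $0<s<1+1/M$ and $(x_2,y_2)$ is short, so $p$ lies on a segment that misses $\Omega$. This is a contradiction.

Lemma 3.1 now gives $|A|\le C\delta$. Each direction under consideration contributes to $A$ a radial interval of length at least $c$, at distance at least $c$ from $x'$. Polar coordinates give (3.5).

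*Step 3: counting pairs.* Apply Lemma 3.3 to $E$, with $M$ replaced by a suitable power of $M$, to obtain $Z$ and $G$. Let $Q\subseteq E\times E$ consist of the pairs that are near a link and have direction outside $Z$. We show that

$$|Q|\le C\delta^{2+\gamma}\tag{3.6}$$

by covering $Q$ with three classes.

(i) Pairs whose line belongs to $G$ have measure at most $C\,I(E,G)\le C\mu(G)\le C\delta^{2+\gamma}$.

(ii) Pairs near a short link whose line meets $E$ in length less than $\delta^\gamma$ have measure at most $|E|\cdot C\delta\cdot\delta^\gamma$. This follows from (3.5) and polar coordinates.

(iii) Pairs near a full link have distance within $4\delta$ of $r$, and they exist only if $1/M\le r\le2M$. Rescale Lemma 3.2 to each such distance, apply Hölder's inequality, and integrate over the distance. The measure of these pairs is at most $C\delta|E|^{2n/(n+1)}\le C\delta^{7/3}$.

*Step 4: counting words.* Let $W'$ consist of the words of $W(M,\delta)$ with no letter in the $\sqrt\delta$-neighborhood of $Z$. Choose a maximal $20M\delta$-separated subset of $W'$ in the maximum metric. It has at least $c\,\sigma^N(W')\delta^{-(n-1)N}$ elements.

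For each chosen word, take links as in Definition 3.1 and form the product set

$$\mathcal B(x_1,\delta)\times\mathcal B(y_1,\delta)\times\dots\times\mathcal B(y_N,\delta).$$

For any $(z_0,\dots,z_N)$ in this set, $(z_{i-1},z_i)$ is near the $i$th link, and its direction is within $9M\delta$ of $u_i$. The product sets are therefore disjoint. Since $9M\delta<\sqrt\delta$, they all lie in $Q^m$, where $m=(N+1)/2$. Each has volume at least $c\,\delta^{n(N+1)}$. As $\gamma m=n$, (3.6) yields

$$c\,\sigma^N(W')\,\delta^{N+n}\le|Q|^m\le C\delta^{N+1+n}.$$

Hence $\sigma^N(W(M,\delta))\le C\delta+N\delta^\gamma\le\delta^{1/a}$ for sufficiently large $a$. ∎

## 4. The prescribed directions method

### 4.1. Stationary accumulation points

Let $r\in(0,\infty]$. The search interval $J\subseteq\mathbb R$ is either $[0,r]$ (*one-sided*) or $[-r,r]$ (*two-sided*).

> **Algorithm 1. Prescribed Directions (PD) Method.**
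>
> **Input.** $x^0\in B$, the interval $J$, and a sequence $\{d^k\}\subseteq S$.
>
> **General step.**
>
> Step 1. Choose any $t_k\in\operatorname{argmin}\{h(x^k+td^k):t\in J,\ x^k+td^k\in B\}$.
>
> Step 2. Set $x^{k+1}=x^k+t_kd^k$.

If $\{x\in B:h(x)\le h(x^0)\}$ is bounded, then the steps exist and every run is bounded. The one-sided step is that of the randomized method in [3] when the majorizer is $h$ itself.

**Theorem 4.1** (stationarity of the PD method). *Let Assumption 1 hold and let $\{d^k\}$ be universal. Every bounded run of the PD method has a stationary accumulation point $x^*$. It can be chosen so that $\nabla^2h(x^*)\succeq0$ whenever $x^*\in\operatorname{int}B$ and $h$ is $C^2$ near $x^*$.*

*Proof.* The values $h(x^k)$ are nonincreasing and converge to some $h^*$, which is the value at every accumulation point. The set

$$\Omega=\{x\in\operatorname{int}B:h(x)<h^*\}$$

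is open. By exactness of the search, every segment $x^k+Jd^k$ misses $\Omega$. By Lemma 2.1, it suffices to find an accumulation point that is not an apex of $\Omega$. Suppose that there is none.

By Theorem 3.1, the set

$$W_0=\bigcup_{M=2}^\infty\ \bigcap_{\delta>0}W(M,\delta)$$

is null. Hence there is a sequence $u_0,u_1,\dots$ in $S$ that has dense tails and no signed subword in $W_0$. Indeed, independent uniform samples have both properties almost surely.

By universality, there are $k_j\to\infty$ with $d^{k_j+i}\to u_i$ for every $i$. After a diagonal extraction, also $x^{k_j+i}\to y_i$ for every $i$. Each $y_i$ is an accumulation point, and hence an apex. Since $J$ is closed and $\Omega$ is open,

$$y_{i+1}\in y_i+Ju_i,\qquad(y_i+Ju_i)\cap\Omega=\emptyset.\tag{4.1}$$

Suppose that $y_{i+1}\ne y_i$ for at least $N$ indices. The first $N$ such pairs join end to end. By (4.1), for one sufficiently large $M$ they are $(M,\delta)$-links for every $\delta>0$. Their directions form a signed subword in $W_0$, a contradiction.

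Thus $y_i$ is eventually a fixed apex $y$. By (4.1), $y+Ju$ misses $\Omega$ for a dense set of $u\in S$. This contradicts Definition 2.2. ∎

*Remark* 4.1 (comparison to the literature). In [3, 12], the exceptional event depends on the problem. By Example 2.2, one event of probability one serves all problems, starting points and tie-breaking rules in Theorem 4.1. If a proximal term forces $t_k\to0$, the sequence $\{y_i\}$ above is automatically constant. Theorem 3.1 is what replaces that modification.

The price of this uniformity is that other accumulation points can be nonstationary.

*Example* 4.1. Let $B=\mathbb R^n$, $J=\mathbb R$ and

$$h(x)=\min\{0,\|x\|^2-1\}=(\|x\|^2-1)-\max\{0,\|x\|^2-1\}.$$

This function vanishes on every line tangent to the unit sphere, so any step along such a line is exact. Let $p+\mathbb Rd^k$ be tangent at $p$, and choose the sign of $d=\pm d^{k+1}$ so that $\langle d^k,d\rangle\ge0$. Set

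$$x^{k+1}=p+td^k,\qquad t=-\frac{\langle p,d\rangle}{1+\langle d^k,d\rangle}.$$

Then $\langle x^{k+1},d\rangle=-t$ and $\|x^{k+1}\|^2=1+t^2\le2$, so the next search line is again tangent. Moreover, $|t|\le\|d^{k+1}-d^k\|$. For a universal sequence, this bounded run therefore has an accumulation point on the unit sphere, where $h'(x;-x)=-2$.

### 4.2. A polynomial bound in fixed dimension

Put $b=2nN$. A finite list of directions is *$\delta$-complete* if every word of length $b$ is matched by $b$ consecutive entries, with error less than $\delta$ in each letter. Concatenating all words of length $b$ over a sufficiently fine net gives such a list, of length $O_n(\delta^{-(n-1)b})$.

Define a sequence in stages. Stage $j$ consists of $4^j$ copies of this $2^{-j}$-complete list, followed by the $j$th word of Example 2.1. We enumerate those words so that the $j$th has at most $j$ letters. The resulting sequence is universal, and its first $j$ stages have total length $2^{O_n(j)}$.

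**Theorem 4.2** (complexity). *For $n\ge2$ there is $\alpha=\alpha(n)$ with the following property. Let $B=\mathbb R^n$ and $h=f-g$, where $\nabla f$ is $L$-Lipschitz and $g:\mathbb R^n\to\mathbb R$ is convex. Suppose that $\{h\le h(x^0)\}$ has diameter at most $D$, that $r\ge2D$, and that $0<\varepsilon\le LD/2$. Then every run along the sequence above has an index $k\le(LD/\varepsilon)^\alpha$ such that*

$$h'(x^k;v)\ge-\varepsilon\qquad\text{for all }v\in S.\tag{4.2}$$

*Proof.* After translating and scaling, $x^0=0$, $L=D=1$, $r\ge2$ and $\varepsilon\le1/2$. For $\nu\in\nabla f(x)-\partial g(x)$,

$$h(x+z)\le h(x)+\langle\nu,z\rangle+\|z\|^2/2.$$

At a global minimizer this forces $\nu=0$, so $h(x^0)-\min h\le1/2$. If $x$ violates (4.2), then some such $\nu$ has norm greater than $\varepsilon$. With $v=-\nu/\|\nu\|$ we get

$$h(x+z)\le h(x)-\varepsilon\langle v,z\rangle+\|z\|^2/2\qquad\text{when }\langle v,z\rangle\ge0.\tag{4.3}$$

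Take $a$ from Theorem 3.1. Let $M_0=\varepsilon^{-a_0}$, with $a_0=a_0(n)$ sufficiently large, and define

$$\delta_j=M_j^{-a},\qquad M_{j+1}=b/\delta_j\quad(0\le j\le b),\qquad\delta=\delta_b.$$

Then $1/\delta\le\varepsilon^{-O_n(1)}$.

*Claim. If all iterates along a $\delta$-complete list violate (4.2), then $h$ decreases by more than $\delta^2$ along that list.*

Suppose not. Let $h^*$ be the final value and put $\Omega=\{h<h^*\}$. The search segments of the list miss $\Omega$, and its iterates have values at most $h^*+\delta^2$. For such an iterate $x$, with $z\in\mathcal B(tv,t/M_j)$ and $\delta_j<t<1/M_j$, inequality (4.3) gives

$$h(x+z)\le h^*+\delta^2-\varepsilon t/2+9t^2/8<h^*.$$

So every iterate of the list is an $(M_j,\delta_j)$-apex, for each $j\le b$.

Put $\theta=1/(2\sqrt n)$. Let $U\subseteq S^b$ consist of the words formed by $N$ groups, each letterwise within $\theta/2$ of the positive spanning set $(e_1,-e_1,\dots,e_n,-e_n)$. The measure of $U$ is positive and depends only on $n$. By Theorem 3.1, the words having a signed subword in some $W(M_j,\delta_j)$ have measure at most $(b+1)4^b/M_0$. Hence some $u\in U$ has no such subword. Consider $b$ consecutive steps whose directions match $u$ within $\delta$.

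Each group contains a step of length at least $1/M_0$. To see this, let $x$ be its first iterate, with $v$ as in (4.3). Some direction $d$ of the group satisfies $\langle v,d\rangle\ge\theta$. Let $x'$ be the point from which $d$ is searched, and put $t=\theta\varepsilon/4$. If $\|x'-x\|\le t\theta/2$, then (4.3) gives

$$h(x'+td)\le h^*+\delta^2-2t^2+9t^2/8<h^*,$$

which is impossible. Thus some step of the group has length at least $t\theta/(4n)\ge1/M_0$.

One of the $b+1$ disjoint intervals $[1/M_{j+1},1/M_j)$ contains none of the $b$ step lengths. For this $j$, the steps of length at least $1/M_j$ are short $(M_j,\delta_j)$-links, and there are at least $N$ of them. The remaining steps have total length at most $b/M_{j+1}=\delta_j$. So $u$ has a signed subword in $W(M_j,\delta_j)$. This contradiction proves the claim.

Finally, take the first stage $j$ with $2^{-j}\le\delta$. If (4.2) failed throughout that stage, $h$ would decrease by more than $4^j\delta^2\ge1$, which is impossible. The stage ends within $\varepsilon^{-O_n(1)}$ steps. ∎

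## 5. Finite sets of directions

We now extend Powell's phenomenon [15] from the coordinate cycle to arbitrary finite sets of directions and arbitrary spanning orders. The theorem covers every sequence in a finite positive spanning set, in the sense of [9], that uses each member infinitely often.

**Theorem 5.1.** *Let $n\ge3$, $B=\mathbb R^n$ and $J=[-r,r]$. Suppose that $\{d^k\}$ takes finitely many values and that each of its tails spans $\mathbb R^n$. There are a coercive $h\in C^\infty(\mathbb R^n)$ and a starting point such that every search of the PD method has a unique solution and*

$$\inf_k\|\nabla h(x^k)\|>0.$$

*Proof.* We arrange for the minimizer on each whole search line to be unique. Signs and immediate repetitions of directions are then immaterial. We may therefore write $d^k=v_{i_k}$, where $v_1,\dots,v_m$ are pairwise nonparallel and $i_{k+1}\ne i_k$. Pick any $i_{-1}\ne i_0$. Choose a linear surjection $\pi:\mathbb R^n\to\mathbb R^3$ for which the vectors $w_i=\pi v_i$ are nonzero and pairwise nonparallel.

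*Step 1: a finite network of lines.* A *junction* is a matrix $z\in\{0,1\}^{m\times m}$ with zero diagonal such that $z_{ij}\ne z_{ji}$ for exactly one pair $\{i,j\}$, called its *type*. For real coefficients $c_{ij}$, put

$$p(z)=\sum_{i,j}z_{ij}c_{ij}v_i,\qquad q(z)=\pi p(z).$$

The *guide lines* are the lines $q(z)+\mathbb Rw_i$ with $i$ in the type of $z$.

Choose the coefficients outside finitely many proper subspaces, so that $q$ is injective and $q(z')-q(z)\in\mathbb Rw_i$ only if $z$ and $z'$ agree outside row $i$. In that case, if $i$ is in the type of $z$, it is also in the type of $z'$. Thus a guide line of direction $w_i$ passes only through junction points whose type contains $i$.

If $z$ has type $\{i,j\}$ and $l\notin\{i,j\}$, switching the entries $(i,j)$ and $(i,l)$ gives a junction of type $\{i,l\}$. Hence there are junctions $z_k$ of type $\{i_{k-1},i_k\}$ with

$$p(z_{k+1})-p(z_k)\in\mathbb Rv_{i_k}.$$

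Write $q_k=q(z_k)$.

*Step 2: normals.* Choose a unit vector $o$ outside all the planes $\Pi=\operatorname{span}(w_i,w_j)$. A sphere centered at $o$ with radius slightly less than $1$ meets each line $\Pi^\perp$ twice. Let $\nu_\Pi$ be the intersection point nearer the origin. Then $\langle\nu_\Pi,o-\nu_\Pi\rangle>0$ and

$$\langle\nu_{\Pi'}-\nu_\Pi,\,o-\nu_\Pi\rangle=\tfrac12\|\nu_{\Pi'}-\nu_\Pi\|^2.$$

So a positive multiple $\xi_\Pi$ of $o-\nu_\Pi$ satisfies

$$\langle\nu_\Pi,\xi_\Pi\rangle=1,\qquad\langle\nu_{\Pi'},\xi_\Pi\rangle>1\quad(\Pi'\ne\Pi).\tag{5.1}$$

Let $\nu(z)$ be the normal associated with the type of $z$. Write $\Pi_k$ and $\nu_k$ for the plane and normal of $z_k$.

*Step 3: a base function.* Choose $\rho>0$ so that the balls $\mathcal B(q(z),3\rho)$ are disjoint and each meets only guide lines through its center. Let $\chi:\mathbb R^3\to[0,1]$ be smooth, equal to $1$ on $\mathcal B(0,\rho)$, and supported in $\mathcal B(0,2\rho)$. Define

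$$\varphi(y)=1+\sum_z\chi(y-q(z))\big(\langle\nu(z),y-q(z)\rangle-1\big).$$

A guide line $\ell$ is orthogonal to the normals of all junctions on it. Consequently, for $\|\omega\|<\rho$,

$$\varphi\ge\min\Big\{1,\ \min_\Pi\langle\nu_\Pi,\omega\rangle\Big\}\qquad\text{on }\ell+\omega.\tag{5.2}$$

*Step 4: the search lines.* By (5.1), there is $\kappa>0$ such that $\langle\nu_{\Pi'},\xi\rangle\ge1+\kappa$ whenever $\Pi'\ne\Pi$ and $\|\xi-\xi_\Pi\|\le2\kappa$. Fix a small $s_0\in(0,1)$. For $k\ge-1$, successively choose $\xi_k$ with

$$\langle\nu_{k+1},\xi_k\rangle=1,\qquad\|\xi_k-\xi_{\Pi_{k+1}}\|<\kappa2^{-k}.$$

Put $s_{k+1}=s_k/\langle\nu_k,\xi_k\rangle$ for $k\ge0$. For $k\ge-1$, put

$$\omega_k=s_{k+1}\xi_k,\qquad L_k=q_{k+1}+\omega_k+\mathbb Rw_{i_k}.$$

At each stage infinitely many parallel lines are available. We can therefore keep the lines distinct, with no three concurrent.

If $\Pi_{k+1}=\Pi_k$, then $s_{k+1}=s_k$ and $\|\omega_k-\omega_{k-1}\|=O(2^{-k})$. Otherwise $s_{k+1}\le s_k/(1+\kappa)$ and $\|\omega_k-\omega_{k-1}\|=O(s_k)$. The second case occurs infinitely often, because the tails span. Hence

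$$s_k\to0,\qquad\sum_k\|\omega_k-\omega_{k-1}\|<\infty.$$

The nonparallel lines $L_{k-1}$ and $L_k$ both lie in the plane $\langle\nu_k,y-q_k\rangle=s_k$. They meet at a point $y_k=q_k+\eta_k$, where $\|\eta_k-\omega_{k-1}\|=O(\|\omega_k-\omega_{k-1}\|)$. It follows that

$$\|\eta_k\|=O(s_k),\qquad\sum_k\|\eta_{k+1}-\eta_k\|<\infty.\tag{5.3}$$

For small $s_0$, all $\eta_k$ and $\omega_k$ have norm less than $\rho$. Then $\varphi(y_k)=s_k$ and $\nabla\varphi(y_k)=\nu_k$. By (5.2), $\varphi\ge s_{k+1}$ on $L_k$.

*Step 5: removing ties.* Since $s_k>0$, the point $y_k$ lies on no guide line. Since $\omega_l\to0$ and no three search lines are concurrent, $y_k$ has positive distance from the union of the $L_l$ with $l\notin\{k-1,k\}$. Choose closed balls $D_k\subseteq\mathcal B(q_k,\rho)$, centered at $y_k$, that miss those lines and satisfy $D_k\cap D_{k+1}=\emptyset$. Let $\beta_k:\mathbb R^3\to[0,1]$ be smooth, supported in $D_k$, and equal to $1$ only at $y_k$.

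Choose $\varepsilon_k>0$ so that $\varepsilon_k\|\beta_k\|_{C^k}\le2^{-k}$ and $s_k-\varepsilon_k$ is strictly decreasing. This is possible because $s_k$ is constant only on finite blocks. On each block, take the $\varepsilon_k$ increasing, sufficiently small, and less than the next drop of $s_k$.

The function $F=\varphi-\sum_k\varepsilon_k\beta_k$ is bounded and $C^\infty$, and $\nabla F(y_k)=\nu_k$. On $L_k\cap D_k$ we have $F\ge s_k-\varepsilon_k$. On the rest of $L_k$ we have $F\ge s_{k+1}-\varepsilon_{k+1}\beta_{k+1}$. Thus $y_{k+1}$ is the unique minimizer of $F$ on $L_k$.

*Step 6: lifting.* Choose $x^0$ with $\pi x^0=y_0$, and let $x^{k+1}$ be the point of $x^k+\mathbb Rv_{i_k}$ that projects to $y_{k+1}$. The increments of $x^k-p(z_k)$ are multiples of $v_{i_k}$ that project to $\eta_{k+1}-\eta_k$. By (5.3), $\{x^k\}$ is bounded.

Let $\psi\ge0$ be smooth and coercive, and zero on an open ball containing this sequence. Put $h=F\circ\pi+\psi$. Then $x^{k+1}$ uniquely minimizes $h$ on the $k$th search line. The gradients $\nabla h(x^k)=\pi^T\nu_k$ range over finitely many nonzero vectors. Finally, rescale the variable so that every step is shorter than $r$. ∎

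*Remark* 5.1. The function in Theorem 5.1 depends on the order of the directions, so the theorem is consistent with almost sure results for a fixed problem, such as [3, Theorem 4.2]. We have not proved its analogue for one-sided searches. The best exponent in Theorem 4.2 also remains open.
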